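\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hmargin=3cm,vmargin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\so}{\mathfrak{so}}
\DeclareMathOperator{\tr}{tr}

\title{Rolling against infinitely many spheres: The joint holonomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{53C29, 93B05, 30D15, 70G45}
\keywords{Rolling system, holonomy, ensemble controllability, band-limited function, real tree}

\begin{document}

\begin{abstract}
Let $M$ be a complete, simply connected Riemannian manifold of dimension $n\geq2$, and let $\Lambda\subset(0,\infty)$. We roll $M$ against the $n$-spheres of radii $1/\lambda$, $\lambda\in\Lambda$, all along one absolutely continuous curve. This system is exactly controllable if and only if each sphere alone is controllable and the distances between distinct points of $\Lambda$ have a positive lower bound.

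Its holonomy group obeys a dichotomy. If $\Lambda$ has finite Beurling--Malliavin density, the group depends on $M$ only through the holonomy of at most one of the spheres. Otherwise its conjugacy class determines $M$ up to isometry. The proofs rest on a Paley--Wiener theorem, which describes the rotations produced by rolling as functions of the radius.
\end{abstract}

\maketitle

\section{Introduction}

A recurring question in control theory is how many systems can be steered by a single input. For rolling bodies it takes a concrete form. Let balls of different sizes roll, without slipping or twisting, along a common closed curve in a manifold $M$. Which collections of rotations can be produced, and what do they reveal about $M$? For one ball the answer is a holonomy group. Chitour, Godoy Molina, Kokkonen and Markina~\cite{CGKM} identified it with the Riemannian holonomy group of the cone over $M$, so that controllability fails only for special geometries, such as the Sasakian one. They normalize the radius to be one. Here the radius is the variable.

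Let $M$ be complete and simply connected, of dimension $n\geq2$. The sphere of radius $1/\lambda$ has a rolling holonomy group $H_\lambda\subset{\rm SO}(n+1)$. For a set $\Lambda\subset(0,\infty)$, the absolutely continuous loops in $M$ define a \emph{joint holonomy group} $H_\Lambda\subset\prod_{\lambda\in\Lambda}H_\lambda$. Call $\Lambda$ \emph{separated} if the distances between its distinct points have a positive lower bound. Call it \emph{thin} if some nonzero entire function of exponential type, bounded on $\R$, vanishes on it, and \emph{thick} otherwise. Separated sets are thin. We prove the following.
\begin{itemize}
\item $H_\Lambda=\prod H_\lambda$ if and only if $\Lambda$ is separated, and then loops of bounded length produce the whole group (Theorem~\ref{th:sep}).
\item If $\Lambda$ is thin, $H_\Lambda$ is cut out of an explicit group, independent of $M$, by requiring each component to lie in $H_\lambda$ (Theorem~\ref{th:thin}). At most one of these requirements is a real restriction.
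\item If $\Lambda$ is thick, the conjugacy class of $H_\Lambda$ is a complete isometry invariant of $M$ (Theorem~\ref{th:thick}).
\end{itemize}
For instance, one closed plane curve of finite length gives arbitrarily prescribed orientations to the balls of radii $1,\frac12,\frac13,\dots$. For the radii $k^{-p}$ with $0<p<1$ this is false, and the attainable rotations distinguish the plane from every other complete simply connected surface.

The closest results in control theory concern ensembles. Approximate controllability for a continuum of parameters was studied by Li and Khaneja~\cite{LK} for spins, and by Becker and Bretl~\cite{BB} for a ball of uncertain radius on a plane. Agrachev, Baryshnikov and Sarychev~\cite{ABS} treat finite ensembles exactly and continuous ones approximately. Beauchard, Coron and Rouchon~\cite{BCR} found obstructions, among them analyticity in the parameter, to exact control of a continuum of spins. We know of no earlier exact controllability theorem for infinitely many rolling balls, even on the plane. Rolling on hyperbolic spaces of all curvatures is an established tool in the theory of path signatures~\cite{HL}; its relation to our work is explained after Theorem~\ref{th:PW}.

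Section~2 fixes the setting and recalls the case of one sphere. In Section~3 we characterize the functions of $\lambda$ that arise by rolling along a curve. They form a group, which acts on the frame bundle of $M$ and on a real tree. The first action is used in Section~4 for thin sets, and the second in Section~5 for thick sets. We end with the example of the Heisenberg group.

\section{Preliminaries}

Throughout, $(M,g)$ is a smooth, oriented, complete, connected and simply connected Riemannian manifold of dimension $n\geq2$, and $\Lambda\subset(0,\infty)$ is nonempty. Curves are absolutely continuous, hence Lipschitz after reparametrization. We put $G={\rm SO}(n+1)$, denote by $K={\rm SO}(n)$ the stabilizer of $e_{n+1}$, and write
\[
\Sigma=\begin{pmatrix}I_n&0\\0&-1\end{pmatrix},\qquad b(u)=\begin{pmatrix}0&u\\-u^T&0\end{pmatrix},\quad u\in\R^n.
\]

\subsection{The simultaneous rolling system}

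Let $Q_\lambda$ be the space of oriented isometries between tangent spaces of $M$ and of the $n$-sphere of radius $1/\lambda$. It is a principal $G$-bundle over $M$, and the motions without slipping or twisting are the horizontal curves of a connection~\cite{CK,CGKM}. The associated metric connection on $TM\oplus\R$ is
\begin{equation}\label{eq:conn}
\nabla^\lambda_Y(X,r)=\big(\nabla_YX+\lambda rY,\;Y(r)-\lambda g(X,Y)\big).
\end{equation}
The map $(X,r)\mapsto(X,\lambda r)$ identifies it with the connection $\nabla^{{\rm R},\lambda^2}$ of~\cite{CGKM}.

Let $\pi\colon FM\to M$ be the bundle of oriented orthonormal frames, and fix $f_0\in FM$. In this frame, $\nabla^\lambda$-parallel transport around a loop $\gamma$ at $\pi(f_0)$ is a matrix $P^\lambda_\gamma\in G$.

\begin{defi}
The joint holonomy group is
\[
H_\Lambda=\big\{(P^\lambda_\gamma)_{\lambda\in\Lambda}\;\big|\;\gamma\text{ is a loop at }\pi(f_0)\big\}\subset G^\Lambda .
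\]
We write $H_\lambda$ for $H_{\{\lambda\}}$, and call $\lambda$ exceptional if $H_\lambda\neq G$.
\end{defi}

No closure is taken in this definition. Changing $f_0$ or the orientation conjugates $H_\Lambda$ in ${\rm O}(n+1)^\Lambda$.

A state of the \emph{simultaneous rolling system} is a family $(q_\lambda)_{\lambda\in\Lambda}$ of points $q_\lambda\in Q_\lambda$ over one point of $M$. The model is intrinsic, so the spheres do not obstruct one another. The system is \emph{controllable} if any two states are joined by the horizontal lifts of a single curve in $M$. Since $M$ is connected, this means that $H_\Lambda=G^\Lambda$.

\subsection{Rolling against a single sphere}

We use the following result. Its second assertion, in the language of cones, is due to Gallot~\cite{Ga}.

\begin{theorem}[{\cite{CK}, \cite[Theorems 2.4 and 3.5]{CGKM}}]\label{th:cone}
The group $H_\lambda$ is the holonomy group of the Riemannian cone over $(M,\lambda^2g)$. It is either trivial or transitive on the unit sphere of $\R^{n+1}$.
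\end{theorem}

An Einstein cone is Ricci-flat. This excludes irreducible locally symmetric cones and, in dimension at least eight, cones with holonomy ${\rm Sp}(k)\cdot{\rm Sp}(1)$. By Berger's theorem~\cite[Chapter 10]{Be}, an exceptional $H_\lambda$ is therefore one of
\begin{equation}\label{eq:list}
\{I\},\quad{\rm U}(m+1),\quad{\rm SU}(m+1),\quad{\rm Sp}(k+1),\quad G_2,\quad{\rm Spin}(7),
\end{equation}
in its usual representation. In particular, $H_\lambda$ is always compact and connected.

\begin{coro}\label{cor:one}
At most one $\lambda>0$ is exceptional. None is, if ${\rm Ric}\leq0$ at some point.
\end{coro}

\begin{proof}
If $H_\lambda={\rm U}(m+1)$, then $\lambda^2g$ is Sasakian, and every plane containing the Reeb vector has $g$-curvature $\lambda^2$. In the other cases of~\eqref{eq:list} the cone is Ricci-flat, so ${\rm Ric}=(n-1)\lambda^2g$. Either way, each tangent space contains a unit vector of Ricci curvature $(n-1)\lambda^2$. This proves the second assertion, and the first when $g$ is Einstein. If $\lambda^2g$ and $\mu^2g$ are both Sasakian, a plane containing both Reeb vectors gives $\lambda=\mu$.
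\end{proof}

\subsection{Band-limited functions}

Let $\cB_a$ be the class of scalar or matrix valued entire functions of exponential type at most $a$ that are bounded on $\R$. We identify them with their restrictions to $\R$ and call them \emph{band-limited}. The least $a\geq0$ with $F\in\cB_a$ is denoted by $\tau(F)$. We use the operator norm for matrices, and $\|F\|_\infty$ is the supremum on $\R$. Let $E_a(x)=e^{iax}$, and let $\mathsf H^p$ denote the Hardy spaces of the upper half-plane. The following facts are classical, see~\cite{Bo}.
\begin{itemize}
\item[(B1)] If $F\in\cB_a$, then $\|F(z)\|\leq\|F\|_\infty e^{a|{\rm Im}\,z|}$ and $\|F'\|_\infty\leq a\|F\|_\infty$.
\item[(B2)] A function $F\in L^\infty(\R)$ belongs to $\cB_a$ if and only if $E_aF$ and $E_a\overline F$ belong to $\mathsf H^\infty$.
\item[(B3)] If $F\neq0$ is band-limited, then $\tau(F)=\limsup_{|s|\to\infty}|s|^{-1}\log\|F(is)\|$. If $F$ is scalar, then $s^{-1}\log|F(is)|$ converges to its upper limit as $s\to+\infty$ outside a set of finite logarithmic measure (Ahlfors--Heins~\cite{AH}).
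\end{itemize}
A sequence \emph{converges boundedly} if it converges pointwise on $\R$ while $\tau$ and $\|\cdot\|_\infty$ stay bounded. By (B1) and Montel's theorem, a bounded sequence in $\cB_a$ has a subsequence converging locally uniformly to an element of $\cB_a$.

Thus $\Lambda$ is thick exactly when band-limited functions are determined by their values on $\Lambda$. By~\cite{BM}, the thin sets are the locally finite subsets of $\R$ contained in $(0,\infty)$ that have finite Beurling--Malliavin density. Our proofs use only the definition.

\section{Band-limited rotations and rolling holonomy}

\subsection{A Paley--Wiener theorem}

\begin{defi}
Let $\cG$ be the group of band-limited maps $\Phi\colon\R\to G$ such that
\[
\Phi(-x)=\Sigma\,\Phi(x)\,\Sigma\quad\text{and}\quad\Phi(0)\in K.
\]
Let $\cG_1$ be the subgroup where $\Phi(0)=I$.
\end{defi}

By (B1), the elements of type zero are the constants in $K$. Hence $d(\Phi K,\Psi K)=\tau(\Phi^{-1}\Psi)$ is a $\cG$-invariant metric on $\cT=\cG/K$. We identify $\cT$ with $\cG_1$. This space is complete: a Cauchy sequence has a boundedly convergent subsequence, and $\tau$ is lower semicontinuous under bounded convergence.

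For a Lipschitz curve $y\colon[0,T]\to\R^n$ with $y(0)=0$, solve
\begin{equation}\label{eq:ode}
\partial_t\Phi^y_t(z)=z\,\Phi^y_t(z)\,b(\dot y(t)),\qquad\Phi^y_0(z)=I,
\end{equation}
and put $\Phi^y=\Phi^y_T$. The matrix $\Phi^y(\lambda)$ records the rolling of the sphere of radius $1/\lambda$ along $y$. Concatenation of curves corresponds to multiplication. Since $\Sigma b(u)\Sigma=-b(u)$ and $\|b(u)\|=|u|$, we have $\Phi^y\in\cG_1$ and $\tau(\Phi^y)\leq{\rm length}(y)$. The converse begins with a factorization.

\begin{lemma}\label{lem:mid}
If $\Phi\in\cG_1$ and $\tau(\Phi)=2a$, there is $\Psi\in\cG_1$ with $\tau(\Psi)\leq a$ and $\tau(\Psi^{-1}\Phi)\leq a$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the group of band-limited maps $A\colon\R\to{\rm U}(n+1)$ with $A(0)=I$. Write $A\preceq B$ if $B^{-1}A\in\mathsf H^\infty$. Equivalently, $A\mathsf H^2\subset B\mathsf H^2$, where $\mathsf H^2$ consists of $\C^{n+1}$-valued functions. By (B2),
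\begin{equation}\label{eq:order}
\tau(A^{-1}B)\leq c\quad\Longleftrightarrow\quad E_cA\preceq B\preceq E_{-c}A.
\end{equation}
The case $c=0$ shows that $\preceq$ is a partial order.

Let $V\subset L^2$ be a closed subspace, invariant under all $E_t$ with $t\geq0$, such that $E_c\mathsf H^2\subset V\subset E_{-c}\mathsf H^2$. The Beurling--Lax theorem~\cite{Lax} gives $V=A\mathsf H^2$ with $A$ unitary almost everywhere. By (B2), $A\in\cB_c$, and after multiplying on the right by $A(0)^{-1}$ we have $A\in\mathcal U$. Applying this to closed spans and to intersections, we see that every nonempty order-bounded subset of $\mathcal U$ has a supremum and an infimum.

Complex conjugation reverses the order, because $\overline A^{-1}\overline B=(B^{-1}A)^T$. The involution $A^\sharp(x)=\Sigma\overline{A(-x)}\Sigma$ preserves the order, fixes each $E_c$ and commutes with conjugation. The common fixed points of the two involutions form $\cG_1$.

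Put $\varepsilon_j=2^{-j}a$ and
\[
A_0=E_aI\vee E_a\Phi,\qquad A_{j+1}=A_j\vee E_{\varepsilon_j}\overline{A_j}.
\]
We claim that
\begin{equation}\label{eq:gap}
A_j\preceq\overline{A_j}\preceq E_{-2\varepsilon_j}A_j .
\end{equation}
For $j=0$ we have $\overline{A_0}=E_{-a}I\wedge E_{-a}\Phi$. The first inequality then follows from~\eqref{eq:order}, and the second from $\overline{A_0}\preceq E_{-a}I\preceq E_{-2a}A_0$. Assume~\eqref{eq:gap} for $j$. Each of $A_j$ and $E_{\varepsilon_j}\overline{A_j}$ lies below each of $\overline{A_j}$ and $E_{-\varepsilon_j}A_j$. Therefore
\[
A_{j+1}\preceq\overline{A_j}\wedge E_{-\varepsilon_j}A_j=\overline{A_{j+1}}\preceq E_{-\varepsilon_j}A_{j+1},
\]
which proves the claim.

The sequence $A_j$ increases and $\overline{A_j}$ decreases. Let $\Psi=\sup A_j$. Then $\overline\Psi=\inf\overline{A_j}$, and $\Psi\preceq\overline\Psi\preceq E_{-2\varepsilon_j}\Psi$ for all $j$. Thus $\Psi=\overline\Psi$ by~\eqref{eq:order}. All the $A_j$ are fixed by $\sharp$, so $\Psi\in\cG_1$. Finally, $A_0\preceq\Psi\preceq\overline{A_0}$ gives the two bounds on the type.
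\end{proof}

\begin{theorem}\label{th:PW}
Every $\Phi\in\cG_1$ equals $\Phi^y$ for a curve $y$ of length $\tau(\Phi)$. The space $\cT$ is a real tree, and this curve is unique once it is parametrized by arclength.
\end{theorem}

\begin{proof}
Let $t\mapsto\Psi_t$ be a $1$-Lipschitz curve in $\cG_1$ with $\Psi_0=I$. The derivative $\Psi_t'(0)$ in the variable $z$ is skew-symmetric and anticommutes with $\Sigma$, so it equals $b(y(t))$ for some $y(t)\in\R^n$. Applying (B1) to the first two derivatives of $\Psi_s^{-1}\Psi_t$, we get $|y(t)-y(s)|\leq d(\Psi_s,\Psi_t)$ and
\[
\big\|\Psi_s(x)^{-1}\Psi_t(x)-I-x\,b\big(y(t)-y(s)\big)\big\|\leq\tfrac12x^2(t-s)^2,\qquad x\in\R.
\]
Hence $t\mapsto\Psi_t(x)$ is Lipschitz and solves~\eqref{eq:ode}. So $y\mapsto(\Phi^y_t)_t$ is a bijection from the $1$-Lipschitz curves starting at $0\in\R^n$ to those starting at $I\in\cG_1$.

By Lemma~\ref{lem:mid}, the complete space $\cT$ has midpoints, so it is geodesic. A geodesic from $I$ to $\Phi$ gives the required curve.

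Now let $\Phi\in\cG$ and $s\geq0$. The matrix $\Phi(is)$ is complex orthogonal, and its conjugate is $\Sigma\Phi(is)\Sigma$. With $D={\rm diag}(1,\dots,1,i)$, the matrix $\rho_s(\Phi)=D\Phi(is)D^{-1}$ is therefore real and preserves the form $\Sigma$. By continuity in $s$, it lies in ${\rm SO}_0(n,1)$. Thus $\rho_s$ is an isometric action of $\cG$ on the hyperbolic space $\mathbb H^n$. For $o=e_{n+1}$ we have
\[
{\rm dist}\big(o,\rho_s(\Phi)o\big)=\log\|\Phi(is)\|,
\]
and the last diagonal entry of $\Phi(is)$ is the hyperbolic cosine of this distance. Apply (B3) to $\Phi$ and to that entry. It follows that $s^{-1}{\rm dist}(o,\rho_s(\Phi)o)\to\tau(\Phi)$ outside a set of finite logarithmic measure. For finitely many $\Phi$, these limits hold along a common sequence.

The space $\mathbb H^n$ satisfies Gromov's four-point condition up to an additive constant. Dividing by $s$ and passing to the limit, we find that $\cT$ satisfies it exactly. A geodesic space with this property is a real tree. Uniqueness of $y$ is uniqueness of geodesics in $\cT$.
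\end{proof}

The existence statement refines Potapov's representation of entire inner matrix functions by multiplicative integrals~\cite{Po}: here the integrand takes values in $b(\R^n)$. For trigonometric polynomials with values in ${\rm SU}(2)$, a related factorization is used in quantum signal processing~\cite{Ha}. The halving in Lemma~\ref{lem:mid} is modelled on fixed point arguments in injective metric spaces~\cite{La}.

We do not claim the recovery of length from growth as new. Hambly and Lyons~\cite{HL} introduced the group of reduced paths and recovered the length of $C^1$ paths from hyperbolic developments; see also~\cite{BG}. The length of a general reduced rectifiable path has recently been recovered from its signature, see~\cite{Me} and~\cite[Theorem 3.20]{VM}, the latter by means of hyperbolic developments. The passage from hyperbolic spaces to a tree follows Morgan and Shalen~\cite{MS}.

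\subsection{The action on the frame bundle}

Let $\mathcal L_u$, $u\in\R^n$, be the standard horizontal vector fields on $FM$. For a curve $y$, let $f\cdot y$ be the endpoint of the solution of $\dot f_t=\mathcal L_{\dot y(t)}(f_t)$ starting at $f$. It exists because $M$ is complete. The projection of this solution to $M$ is the \emph{development} of $y$. It has the same length as $y$, and every Lipschitz curve starting at $\pi(f)$ arises in this way.

This equation and~\eqref{eq:ode} are linear in $\dot y$. If $y_j\to y$ uniformly, with a common Lipschitz constant, then $\dot y_j\to\dot y$ weakly. The Arzel\`a--Ascoli theorem and uniqueness of solutions then give
\begin{equation}\label{eq:cont}
f\cdot y_j\to f\cdot y,\qquad\Phi^{y_j}\to\Phi^y\ \text{ boundedly}.
\end{equation}

The next proposition makes explicit two known ideas: a connection defines a subgroup of the reduced path group~\cite[Section 1.5]{HL}, and a length space is a quotient of a real tree~\cite{BP}.

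\begin{prop}\label{prop:action}
The formula $f\cdot(\Phi^yk)=(f\cdot y)k$, $k\in K$, defines a transitive right action of $\cG$ on $FM$ by diffeomorphisms. If $\Phi_j\to\Phi$ boundedly, then $f\cdot\Phi_j\to f\cdot\Phi$. The stabilizer $\cH$ of $f_0$ satisfies
\begin{gather}
H_\Lambda=\{h|_\Lambda\mid h\in\cH\},\label{eq:restr}\\
d_M\big(\pi(f_0\cdot\Phi),\pi(f_0\cdot\Psi)\big)=\min_{h\in\cH}\tau(\Phi^{-1}h\Psi).\label{eq:dist}
\end{gather}
In particular, $M$ is isometric to the metric quotient $\cH\backslash\cT$.
\end{prop}

\begin{proof}
To see that the formula is well defined, it suffices to show that $\Phi^y=I$ implies $f\cdot y=f$. In that case $t\mapsto\Phi^y_t$ is a Lipschitz loop in $\cT$. Interpolate it by geodesics over finer and finer partitions. The resulting loops correspond to curves $y_j\to y$ with a common Lipschitz constant. Each of these loops is an edge loop in a finite tree, so it reduces to a point by finitely many cancellations of an arc followed by its reverse. The same cancellations apply to $y_j$. Hence $f\cdot y_j=f$, and~\eqref{eq:cont} gives $f\cdot y=f$.

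We obtain an action because $k\Phi^yk^{-1}=\Phi^{ky}$ and $(fk)\cdot y=(f\cdot ky)k$. It is transitive because $M$ is connected. It is by diffeomorphisms because solutions depend smoothly on initial conditions. Suppose that $\Phi_j\to\Phi$ boundedly. By Theorem~\ref{th:PW}, $\Phi_j=\Phi^{y_j}k_j$ with the $y_j$ uniformly Lipschitz on $[0,1]$. Every subsequence of $(y_j,k_j)$ has a convergent subsequence, so~\eqref{eq:cont} gives $f\cdot\Phi_j\to f\cdot\Phi$.

An element $\Phi^yk$ fixes $f_0$ exactly when the development $\gamma$ of $y$ is a loop and $(f_0\cdot y)k=f_0$. In the parallel frame along $\gamma$, the connection~\eqref{eq:conn} reads $\frac d{dt}+\lambda b(\dot y)$. So a section $\xi(t)$ is parallel when $\Phi^y_t(\lambda)\xi(t)$ is constant. It follows that $\Phi^y(\lambda)k=(P^\lambda_\gamma)^{-1}$, which proves~\eqref{eq:restr}.

The elements taking $f_0\cdot\Phi$ to $f_0\cdot\Psi$ are the $\Phi^{-1}h\Psi$ with $h\in\cH$. By Theorem~\ref{th:PW}, each gives a curve between the two base points whose length is its type. Conversely, a curve of length $L$ between these points gives such an element of type at most $L$. This proves~\eqref{eq:dist}.
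\end{proof}

\section{Joint holonomy of thin sets}

We first compare two spheres. We then show that $M$ places no restriction on the spheres outside a finite subset of a thin set. Commutators combine the two statements.

\subsection{Two spheres}

\begin{lemma}\label{lem:two}
If $\mu$ is not exceptional and $\lambda\neq\mu$, then $H_{\{\lambda,\mu\}}$ contains $\{I\}\times G$.
\end{lemma}

\begin{proof}
Let $\mathfrak h\subset\mathfrak h_\lambda\oplus\so(n+1)$ be the holonomy algebra of $\nabla^\lambda\oplus\nabla^\mu$. It projects onto both summands, so $\mathfrak n=\{Y\mid(0,Y)\in\mathfrak h\}$ is an ideal of $\so(n+1)$. Suppose that it is proper. Let $q$ be the projection of $\so(n+1)$ onto a simple ideal $\mathfrak s$ orthogonal to $\mathfrak n$. Then there is a surjective homomorphism $p\colon\mathfrak h_\lambda\to\mathfrak s$ with $p(X)=q(Y)$ for all $(X,Y)\in\mathfrak h$.

We claim that, in the norm given by the Killing form,
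\begin{equation}\label{eq:norm}
|X|=|Y|\quad\text{for }(X,Y)\in\mathfrak h,
\end{equation}
provided, when $n=3$, that $X$ and $Y$ have rank at most two. If $n\neq3$, then $\mathfrak s=\so(n+1)$ and $p$ is an automorphism, which proves the claim. If $n=3$, then by~\eqref{eq:list} every simple ideal of $\mathfrak h_\lambda$ is a simple ideal of $\so(4)$. So $p$ is the orthogonal projection onto one of these, followed by an isometry. Both projections of $\so(4)$ halve the squared norm of a matrix of rank two, and the claim follows again. It is unaffected by conjugation in $G\times G$, so it holds for the holonomy algebra at every frame.

Let $\mathcal R$ be the curvature operator of $M$, read in a frame as a symmetric endomorphism of $\so(n)$. The curvature of $\nabla^\lambda$ is $\mathcal R-\lambda^2$. Hence
\[
\big((\mathcal R-\lambda^2)A,\,(\mathcal R-\mu^2)A\big)\in\mathfrak h,\qquad A\in\so(n).
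\]
By~\eqref{eq:norm}, $\langle\mathcal RA,A\rangle=\frac12(\lambda^2+\mu^2)|A|^2$, so $\mathcal R=\frac12(\lambda^2+\mu^2)$ everywhere. Thus $(A,-A)$ belongs to the holonomy algebra at every frame. Parallel transport along a geodesic gives
\[
\big({\rm Ad}(e^{t\lambda b(u)})A,\,-{\rm Ad}(e^{t\mu b(u)})A\big)\in\mathfrak h .
\]
Differentiating at $t=0$, we get $(-\lambda b(Au),\mu b(Au))\in\mathfrak h$. For $Au\neq0$ this contradicts~\eqref{eq:norm}.
\end{proof}

\subsection{Rotations with prescribed zeros}

We construct elements of $\cG$ from scalar functions by spectral factorization, as in the Shinnar--Le Roux method of pulse design~\cite{PLNM}.

Let $\mathcal P_a$ be the set of scalar $\beta\in\cB_a$ with $\beta(-x)=\overline{\beta(x)}$ on $\R$ and $\|\beta\|_\infty\leq\frac12$. For such $\beta$, consider the outer function
\[
\alpha_\beta(z)=\exp\Big(\frac z{\pi i}\int_0^\infty\frac{\log(1-|\beta(t)|^2)}{t^2-z^2}\,dt\Big),\qquad{\rm Im}\,z>0.
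\]
It satisfies $\alpha_\beta^{\pm1}\in\mathsf H^\infty$ and $|\alpha_\beta|^2=1-|\beta|^2$ on $\R$. Since $E_{2a}\overline{\alpha_\beta}=E_{2a}(1-|\beta|^2)/\alpha_\beta$ belongs to $\mathsf H^\infty$, (B2) gives $\alpha_\beta\in\cB_{2a}$. It is real on the imaginary axis, so $\alpha_\beta(-x)=\overline{\alpha_\beta(x)}$.

Fix orthonormal vectors $u,v\in\R^n$. Identify $u,v,e_{n+1}$ with the quaternions $\mathbf i,\mathbf j,\mathbf k$, and $\C$ with $\R+\R\mathbf i$. For real $x$,
\begin{equation}\label{eq:q}
q_\beta(x)=1-2|\beta(x)|^2+2\alpha_\beta(x)\beta(x)\,\mathbf k
\end{equation}
is a unit quaternion. Let $\Psi_\beta(x)\in G$ be conjugation by $q_\beta(x)$ on the span of $u,v,e_{n+1}$, and the identity on its orthogonal complement.

\begin{lemma}\label{lem:pulse}
For $\beta\in\mathcal P_a$ we have $\Psi_\beta\in\cG$ and $\tau(\Psi_\beta)\leq6a$. Moreover:
\begin{itemize}
\item[a)] $\Psi_\beta(x)=I$ at every real zero of $\beta$;
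\item[b)] if $\beta\equiv\sin\theta$ with $|\theta|\leq\pi/6$, then $\Psi_\beta$ is the constant rotation by $4\theta$ in the plane of $u,v$;
\item[c)] if $\beta_j\to\beta$ pointwise in $\mathcal P_a$, then $\alpha_{\beta_j}\to\alpha_\beta$ and $\Psi_{\beta_j}\to\Psi_\beta$ boundedly.
\end{itemize}
\end{lemma}

\begin{proof}
The components of $q_\beta$ lie in $\cB_{3a}$, and $\Psi_\beta$ is quadratic in them. We have $q_\beta(-x)=\mathbf kq_\beta(x)\mathbf k^{-1}$, and $\Sigma$ acts on the span of $\mathbf i,\mathbf j,\mathbf k$ as minus conjugation by $\mathbf k$. This gives the required symmetry. Also $q_\beta(0)$ commutes with $\mathbf k$, so $\Psi_\beta(0)\in K$.

Part a) is clear. In b), $\alpha_\beta=\cos\theta$ and $q_\beta=\cos2\theta+\mathbf k\sin2\theta$. In c), dominated convergence gives $\alpha_{\beta_j}\to\alpha_\beta$ on the upper half-plane. By (B1) and Vitali's theorem, the convergence holds on $\C$.
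\end{proof}

\begin{lemma}\label{lem:cut}
If $\Lambda$ is thin, there are $a\geq0$, $C\geq1$ and real even functions $\chi_m\in\cB_a$ such that $\|\chi_m\|_\infty\leq C$, $\chi_m\to1$ pointwise, and each $\chi_m$ vanishes at all but finitely many points of $\Lambda$.
\end{lemma}

\begin{proof}
We may assume that $\Lambda$ is infinite. Let $\phi\neq0$ be band-limited and vanish on $\Lambda$. Replacing $\phi$ by a multiple of $z^{-2r}\phi(z)\phi(-z)$, we may assume that it is even and $\phi(0)=1$. By the theorems of Hadamard and Jensen, $\phi(z)=\prod_{k\geq1}(1-z^2/z_k^2)$ with $|z_k|\geq ck$ for some $c>0$.

We use the classical device of moving the zeros to the real axis. Let $w_1\geq w_2\geq\cdots$ list the positive numbers among the ${\rm Re}\,z_k^{-2}$, with multiplicity. Then $w_k\leq(ck)^{-2}$, and the list contains $\lambda^{-2}$ for every $\lambda\in\Lambda$. Put
\[
\chi_m(z)=\prod_{k>m}(1-w_kz^2).
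\]
These functions have the required zeros, tend to $1$, and satisfy $|\chi_m(z)|\leq e^{\pi|z|/c}$.

Let $x$ be real. We have $|1-x^2z_k^{-2}|\geq|1-x^2{\rm Re}\,z_k^{-2}|$, and the right side is at least one if ${\rm Re}\,z_k^{-2}\leq0$. Hence $|\chi_0(x)|\leq|\phi(x)|$. Let $m\geq1$. If $w_mx^2\leq2$, every factor of $\chi_m(x)$ has modulus at most one. Otherwise the $m$ omitted factors have modulus at least one, and $|\chi_m(x)|\leq|\chi_0(x)|$. So $C=\|\phi\|_\infty$ works.
\end{proof}

\subsection{Description of the joint holonomy}

The next proposition closes a curve in $M$ while disturbing only finitely many spheres.

\begin{prop}\label{prop:tail}
Let $\Lambda$ be thin and $\mu>0$. There is a finite set $\Lambda_0\subset\Lambda$ with the following property. For every $\Phi\in\cG$ and $W\in H_\mu$, some $h\in\cH$ satisfies $h(\mu)=W$ and $h=\Phi$ on $\Lambda\setminus\Lambda_0$.
\end{prop}

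\begin{proof}
Let $\cG$ act on $FM\times G$ by $(f,W)\cdot\Phi=(f\cdot\Phi,W\Phi(\mu))$, and let $P$ be the orbit of $p_0=(f_0,I)$. It is the inverse image of a holonomy bundle of $\nabla^\mu$ under the map $(f,W)\mapsto(f\oplus1)W^{-1}$. Since $H_\mu$ is compact and connected, $P$ is a connected embedded submanifold. It contains $(f_0,W)$ for all $W\in H_\mu$.

We shall find a finite $\Lambda_0$ such that the normal subgroup
\[
\mathcal N=\{\Psi\in\cG\mid\Psi=I\text{ on }\Lambda\setminus\Lambda_0\}
\]
is transitive on $P$. This suffices: choose $\Psi\in\mathcal N$ with $p_0\cdot\Phi\Psi=(f_0,W)$, and put $h=\Phi\Psi$.

For $A\in\so(n)$ and $u\in\R^n$, let $X_A$ and $Y_u$ be the vector fields on $P$ generating the one-parameter subgroups $e^{sA}$ and $z\mapsto e^{szb(u)}$ of $\cG$. They satisfy $[X_A,Y_u]=Y_{Au}$. Let $R(\theta)\in K$ be the rotation by $\theta$ in the plane of $e_1,e_2$, and let $\mathcal D\subset TP$ be spanned by the generators of all the subgroups $\Phi^{-1}R(\theta)\Phi$, $\Phi\in\cG$.

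The distribution $\mathcal D$ is $\cG$-invariant, so it has constant rank. It is preserved by the flows of the fields spanning it, so it is involutive. It contains every $X_A$, by conjugation in $K$. Being preserved by the flow of $Y_u$, it contains $[X_A,Y_u]$, and hence every $Y_u$. Any two points of $P$ are joined by a Lipschitz curve tangent to the span of these fields. Thus $\mathcal D$ has only one leaf, and $\mathcal D=TP$.

We can therefore choose $\Phi_1,\dots,\Phi_N\in\cG$, with $N=\dim P$, such that
\[
\Gamma(\theta)=p_0\cdot\prod_{j=1}^N\Phi_j^{-1}R(4\theta_j)\Phi_j
\]
is a diffeomorphism from a closed ball $|\theta|\leq\varepsilon$ onto a neighborhood of $p_0$. Take $\chi_m$ and $C$ from Lemma~\ref{lem:cut}, and decrease $\varepsilon$ so that $C\varepsilon\leq\frac12$. With $(u,v)=(e_1,e_2)$, define
\[
\Gamma_m(\theta)=p_0\cdot\prod_{j=1}^N\Phi_j^{-1}\,\Psi_{\chi_m\sin\theta_j}\,\Phi_j,\qquad|\theta|\leq\varepsilon.
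\]
By Lemma~\ref{lem:pulse} and Proposition~\ref{prop:action}, each $\Gamma_m$ is continuous, and $\Gamma_m(\theta^m)\to\Gamma(\theta)$ whenever $\theta^m\to\theta$. So $\Gamma_m\to\Gamma$ uniformly. By Brouwer's degree, the image of $\Gamma_m$ contains a neighborhood of $p_0$ for large $m$.

Fix such an $m$ and let $\Lambda_0=\{\lambda\in\Lambda\mid\chi_m(\lambda)\neq0\}$. The image of $\Gamma_m$ lies in the orbit $p_0\cdot\mathcal N$, which is therefore open. Since $\cG$ permutes the $\mathcal N$-orbits transitively, all of them are open. As $P$ is connected, there is only one.
\end{proof}

\begin{coro}\label{cor:single}
Let $\Lambda$ be thin, and let $\mu>0$ be not exceptional. For every $W\in G$ there is $h\in\cH$ with $h(\mu)=W$ and $h=I$ on $\Lambda\setminus\{\mu\}$.
\end{coro}

\begin{proof}
For $S\subset(0,\infty)$, consider the group $G(S)=\{h(\mu)\mid h\in\cH,\ h|_S=I\}$. The commutator of an element trivial on $S$ and an element trivial on $S'$ is trivial on $S\cup S'$. So $G(S\cup S')\supset[G(S),G(S')]$. Since $G=[G,G]$, the sets $S$ with $G(S)=G$ are closed under finite unions. They include $\Lambda\setminus\Lambda_0$, by Proposition~\ref{prop:tail}, and every singleton other than $\{\mu\}$, by Lemma~\ref{lem:two}.
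\end{proof}

\begin{theorem}\label{th:thin}
If $\Lambda$ is thin, then
\[
H_\Lambda=\big\{\Phi|_\Lambda\;\big|\;\Phi\in\cG,\ \Phi(\lambda)\in H_\lambda\text{ for all }\lambda\in\Lambda\big\}.
\]
In particular, if $\Lambda$ is thin and contains no exceptional value, then $H_\Lambda=\cG|_\Lambda$, a group depending only on $n$ and $\Lambda$.
\end{theorem}

\begin{proof}
One inclusion follows from~\eqref{eq:restr}. Let $\Phi$ be as on the right side. Let $\mu$ be the exceptional element of $\Lambda$ if there is one, and any element otherwise. Proposition~\ref{prop:tail} gives $h\in\cH$ that agrees with $\Phi$ at $\mu$ and at all but finitely many points of $\Lambda$. By Corollary~\ref{cor:one}, the remaining points are not exceptional. Corollary~\ref{cor:single} allows us to correct $h$ at each of them without changing its other values on $\Lambda$.
\end{proof}

\subsection{Controllability}

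It remains to decide when $\cG$ interpolates arbitrary rotations on $\Lambda$. For scalar functions, separation is the classical gap condition. The additional difficulty is that the phase of $\alpha_\beta$ in~\eqref{eq:q} depends nonlocally on $\beta$. A degree argument avoids estimating it.

\begin{lemma}\label{lem:interp}
If $\Lambda$ is separated, then $\Lambda$ is thin and $\cG|_\Lambda=G^\Lambda$.
\end{lemma}

\begin{proof}
Distinct points of $\Lambda'=\Lambda\cup(-\Lambda)$ are at distance at least some $\delta>0$. Let $a=6/\delta$ and $\varphi(x)=\big(\frac{\sin(ax/2)}{ax/2}\big)^2$, so that $\varphi\in\cB_a$. The sum $\sum_{\nu\in\Lambda'}\varphi(x-\nu)$ is bounded on $\R$, and
\[
\sum_{\nu\in\Lambda'\setminus\{\lambda\}}\varphi(\lambda-\nu)\leq\frac{4\pi^2}{3a^2\delta^2}<\frac12,\qquad\lambda\in\Lambda'.
\]
Hence the matrix $(\varphi(\lambda-\nu))$ is invertible on $\ell^\infty(\Lambda')$. Extend a bounded complex sequence $\zeta$ on $\Lambda$ by $\zeta_{-\lambda}=\overline{\zeta_\lambda}$, and interpolate it by translates of $\varphi$. We obtain a real-linear map $\zeta\mapsto J\zeta\in\cB_a$ and a constant $C\geq1$ with
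\[
J\zeta(\lambda)=\zeta_\lambda,\qquad J\zeta(-x)=\overline{J\zeta(x)},\qquad\|J\zeta\|_\infty\leq C\|\zeta\|_\infty .
\]
Adding a point to $\Lambda$ leaves it separated. Interpolating $1$ at the new point and $0$ on $\Lambda$ shows that $\Lambda$ is thin.

Let $\varepsilon=1/(2C)$. Take a finite set $S\subset\Lambda$, angles $|\theta_\lambda|\leq\varepsilon$ for $\lambda\in S$, and orthonormal $u,v\in\R^n$. For $\omega$ in the torus ${\rm U}(1)^S$, let $\beta_\omega=J\zeta\in\mathcal P_a$, where $\zeta_\lambda=\omega_\lambda\sin\theta_\lambda$ on $S$ and $\zeta=0$ on $\Lambda\setminus S$. By Lemma~\ref{lem:pulse}~c), the maps
\[
\omega\longmapsto\Big(\omega_\lambda\,\frac{\alpha_{t\beta_\omega}(\lambda)}{|\alpha_{t\beta_\omega}(\lambda)|}\Big)_{\lambda\in S},\qquad0\leq t\leq1,
\]
form a homotopy of self-maps of the torus, starting at the identity. The map at $t=1$ has degree one and is therefore onto. Choose $\omega$ with image $(-\mathbf i,\dots,-\mathbf i)$. Then~\eqref{eq:q} gives $q_{\beta_\omega}(\lambda)=\cos2\theta_\lambda+\mathbf j\sin2\theta_\lambda$, that is,
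\[
\Psi_{\beta_\omega}(\lambda)=\exp\big(4\theta_\lambda b(u)\big),\qquad\lambda\in S.
\]

The matrices $b(e_1),\dots,b(e_n)$ generate the Lie algebra of the compact connected group $G$. So there is a fixed list of unit vectors $u_1,\dots,u_r$ such that every element of $G$ is a product $\prod_j\exp(4\theta_jb(u_j))$ with $|\theta_j|\leq\varepsilon$. Consequently any element of $G^\Lambda$ is interpolated on $S$ by an element of $\cG$ of type at most $6ar$. This bound is independent of $S$. Let $S$ increase to $\Lambda$ and pass to a boundedly convergent subsequence.
\end{proof}

\begin{theorem}\label{th:sep}
We have $H_\Lambda=\prod_{\lambda\in\Lambda}H_\lambda$ if and only if $\Lambda$ is separated. In that case there is $L<\infty$, depending on $M$, $f_0$ and $\Lambda$, such that every element of $H_\Lambda$ is produced by a loop of length at most $L$.

In particular, the simultaneous rolling system is controllable if and only if $\Lambda$ is separated and contains no exceptional value.
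\end{theorem}

\begin{proof}
For separated $\Lambda$, the equality follows from Theorem~\ref{th:thin} and Lemma~\ref{lem:interp}. Then $H_\Lambda$ is compact in the product topology. It is the union of the sets $C_j=\{h|_\Lambda\mid h\in\cH,\ \tau(h)\leq j\}$, which are compact by Proposition~\ref{prop:action}. By Baire's theorem some $C_j$ has an interior point, so finitely many of its translates cover $H_\Lambda$. Hence $H_\Lambda=C_L$ for some $L$, and Theorem~\ref{th:PW} gives the bound on the length.

If $\Lambda$ is not separated, neither is any cofinite subset of it. So there are pairwise disjoint pairs $\lambda_j\neq\lambda_j'$ of non-exceptional points of $\Lambda$ with $|\lambda_j-\lambda_j'|\to0$. Fix $W\in G\setminus\{I\}$. By (B1), no element of $\cG$ equals $I$ at all $\lambda_j$ and $W$ at all $\lambda_j'$. Thus $H_\Lambda\neq\prod H_\lambda$.
\end{proof}

\section{Joint holonomy of thick sets}

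\subsection{The joint holonomy determines the manifold}

An isometry $h$ of a real tree has a translation length
\[
\ell(h)=\inf_pd(p,hp)=\lim_{k\to\infty}\frac1kd(p_0,h^kp_0),
\]
where $p_0$ is any point. If $\ell(h)>0$, then $h$ translates a unique line, called its axis. An action is \emph{minimal} if it has no proper nonempty invariant subtree. It is \emph{irreducible} if some element has an axis and no line or end is invariant. We need the following result.

\begin{theorem}[{Culler--Morgan~\cite[Theorem 3.7]{CM}}]\label{th:CM}
Two minimal irreducible isometric actions of a group on real trees with the same translation lengths are equivariantly isometric.
\end{theorem}

\begin{lemma}\label{lem:tree}
The action of $\cH$ on $\cT$ is minimal and irreducible, and
\begin{equation}\label{eq:trace}
\ell(h)=\max_{1\leq j\leq n+1}\frac{\tau(\tr h^j)}j,\qquad h\in\cH.
\end{equation}
\end{lemma}

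\begin{proof}
Let $\Phi\in\cG$. Take a small nondegenerate geodesic triangle in $M$ with a vertex at $\pi(f_0\cdot\Phi)$, and traverse it periodically with unit speed and period $L$. This curve is the development, from the frame $f_0\cdot\Phi$, of a locally injective polygon $y\colon\R\to\R^n$.

The curve $t\mapsto\Phi\Phi^y_tK$ is geodesic on each side of the polygon. It is locally injective, because $(\Phi^y_t)'(0)=b(y(t))$. Since $\cT$ is a tree, it is a geodesic line. Let $k\in K$ be such that $\Phi^y_Lk$ fixes $f_0\cdot\Phi$. Then $\dot y(t+L)=k\dot y(t)$, so the element $\Phi\Phi^y_Lk\Phi^{-1}$ of $\cH$ translates this line by $L$.

Thus every point of $\cT$ lies on an axis. An invariant subtree contains all the axes, so the action is minimal. The axis just constructed projects onto the triangle, so disjoint triangles give disjoint axes. An invariant line would equal both axes, and an invariant end would make them share a ray. Hence the action is irreducible.

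Let $\ell'$ denote the right side of~\eqref{eq:trace}. Traces are invariant under conjugation, so
\[
\tau(\tr h^j)\leq\inf_{\Phi\in\cG}\tau(\Phi^{-1}h^j\Phi)=j\,\ell(h),
\]
and $\ell'\leq\ell(h)$. By Newton's identities, the $j$-th elementary symmetric function of the eigenvalues of $h$ has type at most $j\ell'$. The Cayley--Hamilton theorem and induction give $\tau(h^k)\leq k\ell'+c$, with $c$ independent of $k$. Hence $\ell(h)\leq\ell'$.
\end{proof}

\begin{theorem}\label{th:thick}
Let $\Lambda$ be thick, and let $M$ and $M'$ be complete simply connected Riemannian manifolds of dimension $n\geq2$. Their joint holonomy groups are conjugate in ${\rm O}(n+1)^\Lambda$ if and only if $M$ and $M'$ are isometric. This conclusion fails for every thin $\Lambda$.
\end{theorem}

\begin{proof}
Isometric manifolds have conjugate groups. Conversely, suppose that the groups are conjugate, and let $\cH,\cH'\subset\cG$ be the two stabilizers. Since $\Lambda$ is thick, restriction to $\Lambda$ is injective on $\cG$. By~\eqref{eq:restr}, the conjugation induces an isomorphism $\iota\colon\cH\to\cH'$.

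The band-limited functions $\tr h$ and $\tr\iota(h)$ agree on $\Lambda$, and therefore everywhere. By Lemma~\ref{lem:tree}, $\iota$ preserves translation lengths. Theorem~\ref{th:CM} gives an $\iota$-equivariant isometry of $\cT$. By~\eqref{eq:dist} it descends to a distance preserving bijection $M\to M'$, which is a Riemannian isometry by the Myers--Steenrod theorem.

If $\Lambda$ is thin, then $\R^n$ and $\mathbb H^n$ both have joint holonomy $\cG|_\Lambda$, by Corollary~\ref{cor:one} and Theorem~\ref{th:thin}.
\end{proof}

\subsection{Example: Many spheres on the Heisenberg group}

Let $M$ be the Heisenberg group of dimension $2m+1$ with its Sasakian metric. It is shown in~\cite[Section 4.3]{CGKM} that $H_1={\rm U}(m+1)$. By Corollary~\ref{cor:one}, no other value is exceptional. Theorem~\ref{th:sep} gives
\[
H_{\{1,2,3,\dots\}}={\rm U}(m+1)\times\prod_{k\geq2}{\rm SO}(2m+2).
\]
So the Sasakian structure constrains the unit sphere alone, and the spheres of radii $\frac12,\frac13,\dots$ form a controllable system.

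The set $\{k,\,k+2^{-k}\mid k\geq2\}$ is a union of two separated sets, hence thin, but it is not separated. The system is not controllable, and its joint holonomy is the same as for $\R^{2m+1}$.

The set $\{\sqrt k\mid k\geq2\}$ is thick, since a nonzero function of exponential type has $O(r)$ zeros in the disc of radius $r$. Every finite subfamily of these spheres is controllable. Yet their joint holonomy characterizes the Heisenberg group among all complete simply connected Riemannian manifolds of dimension $2m+1$.

\end{document}
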